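# The Price of Feedback in Weighted Online Structured Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracker that learns from a reservoir also influences the data that it will see next. Guarantees for sampling from a fixed stream do not cover this feedback. We determine its worst-case cost for convex 1-Lipschitz losses, the regulariser $\frac12\|w\|^2$ and example weights fixed in advance. Without feedback, $N$ stored examples give excess weighted risk $O(1/N)$. With feedback, the optimal rate in high dimension is $\Theta(N^{-2/3})$ for structured SVMs, and $\Theta(\min\{\sqrt\beta/N,\,N^{-2/3}\})$ for $\beta$-smooth losses with $\beta\ge1$. The upper bounds hold in every dimension and at every step, even if the stream depends on all earlier models. The method for smooth losses stores $N$ examples in expectation and two extra vectors. The lower bound holds for every learner with $N$ examples and $S$ further bits, in dimension at least of order $N^2\log(N+S)$. It uses exponentially many labels and an adversarial stream that sees only the predicted labels. By contrast, retraining on a whole uniform reservoir can have constant excess risk, however large $N$ is.

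## 1 Introduction

Adaptive trackers learn their appearance models from the video that they are tracking. Structured SVMs are a standard choice of model [2, 3]. Since the video cannot be stored, Yao *et al.* [1] proposed to weight past examples by importance, to keep a weighted random reservoir of them, and to train on that reservoir. The goal is a bounded-memory learner that does nearly as well as one that minimises the weighted risk of the whole history.

For a fixed stream this goal is attainable. A stability argument shows that $N$ independent weighted samples give excess risk $O(1/N)$ in any dimension [5, 6].

The stream of a tracker is not fixed. The reservoir determines the model, the model determines the next bounding box, and that box determines the next training examples. The sample and the population that it should represent are therefore dependent. The same loop arises whenever a replay buffer trains a model whose decisions affect later data. We ask how large the reservoir must then be, and how it should be used.

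**Contribution** 1) We find the optimal high-dimensional rate under feedback, up to universal constants, for regularised convex Lipschitz losses. Excess risk $\epsilon$ takes $\Theta(\epsilon^{-3/2})$ stored examples for structured SVMs and $\Theta(\min\{\sqrt\beta/\epsilon,\epsilon^{-3/2}\})$ for $\beta$-smooth losses, compared with $\Theta(1/\epsilon)$ for a fixed stream. The lower bound allows any selection rule, any training procedure, and side information that is exponentially large in $d/N^2$, where $d$ is the dimension. 2) We give two algorithms that attain these rates for arbitrary fixed weights, with no dependence on the length of the stream. Both keep each sample hidden until a scheduled time and use it only once. 3) We show that hiding the reservoir is necessary. If the stream knows which examples are stored, no learner has a vanishing dimension-free rate.

### 1.1 Related work

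Ben-Eliezer and Yogev [8] and Alon *et al.* [9] analysed random sampling against an adversary who sees the sample. Their bounds establish uniform convergence and depend on the cardinality or Littlestone dimension of the class. Braverman *et al.* [10] proved robustness for coreset methods. For general convex losses, uniform convergence requires a sample that grows with the dimension [6, 7], so it cannot give our rates.

General methods for making streaming algorithms robust include sketch switching [11], differential privacy [12] and difference estimators [13]; see [14] for a survey. Our Algorithm 1 applies sketch switching, with a stratified layout that avoids logarithmic overhead. Algorithm 2 is in the spirit of difference estimators and uses the recursive gradient estimator of [23, 24]. Separations between fixed and adaptive streams are known for a problem derived from adaptive data analysis [15] and for graph colouring [16]. Cohen *et al.* [17] determined the cost of adaptivity for one clustering sketch. We know of no earlier optimal rate under feedback for bounded-memory convex risk minimisation.

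Our lower bound repeatedly identifies stored examples and makes them uninformative. This strategy is due to Hardt and Ullman [18] and Steinke and Ullman [19], and Livni [20] studied its consequences for gradient queries. Attias *et al.* [21] showed that an accurate solution of one convex problem can be forced to reveal many training examples. We also use the random rotation technique of oracle lower bounds [22]. The new step is to force a sharp number of such disclosures within one insertion-only stream, through predicted labels alone, against a learner that has seen the entire population.

**Weighted online structured learning.** Our starting point is [1], which replaces the weighted risk by the unweighted risk of a reservoir maintained by the method of [4]. The justification, Proposition 1 of [1], averages over the reservoir while treating the stream as fixed. For unequal weights that identity is only approximate: with weights $(2,1,1)$ and $N=2$, the first example has expected share $5/12$. Independent draws repair this. The dependence of the stream on the reservoir is a separate difficulty, and it remains when all weights are equal.

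## 2 Weighted Online Learning under Feedback

We first define the risk and the feedback model, and then state the main result. All proofs are in the supplementary material that follows the references.

### 2.1 Weighted Risk

Fix positive weights $\lambda_1,\lambda_2,\dots$ and let $Z_t=\sum_{i\le t}\lambda_i$. This includes the choice $\lambda_t=q^t$ of [1]. Example $t$ carries a convex 1-Lipschitz loss $f_t:\mathbb R^d\to\mathbb R$. The main case is the structured hinge loss over a finite label set,

$$f_t(w)=\max_y\big\{\Delta(y_t,y)+\langle w,\Psi(x_t,y)-\Psi(x_t,y_t)\rangle\big\},\tag{1}$$

where $\Delta\in[0,1]$, $\Delta(y,y)=0$, and the feature differences have norm at most 1. A loss is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. We write $\beta=\infty$ when no smoothness is assumed.

With $\Omega(w)=\frac12\|w\|^2$, the weighted risk, the excess risk of the model $w_t$, and the weighted regret are

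$$J_t=\frac1{Z_t}\sum_{i\le t}\lambda_if_i+\Omega,\qquad \mathcal E_t=J_t(w_t)-\min_wJ_t(w),\qquad Q(T)=\frac1T\sum_{t\le T}\mathcal E_t .$$

The substitution $w=(L/\mu)w'$ reduces $L$-Lipschitz losses with regulariser $\mu\Omega$ to this case. It multiplies excess risks by $L^2/\mu$, and $\beta$ becomes the ratio of the smoothness constant to $\mu$.

### 2.2 Reservoir and Feedback

Let $w_0=0$. At step $t$ the environment chooses an input $x_t$, and the current model predicts

$$\hat y_t=\operatorname*{argmax}_y\,\langle w_{t-1},\Psi(x_t,y)\rangle ,$$

with ties broken by a fixed rule. The environment then supplies the loss $f_t$, for instance by naming the label $y_t$ in (1). The learner receives the example $(x_t,f_t)$, updates its memory and outputs $w_t$.

The environment is *oblivious* if its choices ignore the learner. It has *prediction feedback* if they may depend on the predictions made so far, and *model feedback* if they may depend on $w_0,\dots,w_{t-1}$. A tracker that searches near its last box and sets $y_t=\hat y_t$ is an instance of prediction feedback, which is in turn a special case of model feedback.

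**Memory** Between steps, the learner holds some past examples with their arrival times, and $S$ further bits. It has free access to the clock, the weights and a private random tape. Computation is unrestricted, and $w_t$ is determined by the memory and these free resources. The learner has *budget $N$* if, against every environment and at every step, the expected number of stored examples is at most $N$.

Against an oblivious environment, $N$ independent one-slot weighted reservoirs give $\mathbb E\mathcal E_t\le2/N$ (Lemma 1). Under feedback, training on the whole reservoir reveals its contents.

**Proposition 1 (Retraining under Feedback).** *Let the weights be equal. Suppose that the learner keeps a uniform reservoir of $N$ examples without replacement, and that $w_t$ minimises their average loss plus $\Omega$. In a dimension depending on $N$:*

*(a) there is an environment with prediction feedback and losses (1) for which $\mathbb E\mathcal E_t\ge1/128$ at some step;*

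*(b) there is an environment with model feedback and two-label hinge losses for which $\mathbb E\mathcal E_t\ge1/(256\sqrt N)$ at some step.*

The losses in (b) have the form used in [1], where each stored example compares the true label with one alternative.

### 2.3 Regret Bound

**Theorem 1 (Optimal Weighted Regret under Feedback).** *There are universal constants $c,C>0$ such that the following holds. Let $N\ge16$, $\beta\in[1,\infty]$ and*

$$r(N,\beta)=\min\big\{\sqrt\beta/N,\;N^{-2/3}\big\}.$$

*(a) For every $d$ and all fixed weights, there is a learner with budget $N$ and $S=O(d\log(dN))$ such that*

$$\mathbb E\mathcal E_t\le C\,r(N,\beta)\quad\text{for every }t,$$

*against every environment with model feedback and convex, 1-Lipschitz, $\beta$-smooth losses. Hence $\mathbb EQ(T)\le C\,r(N,\beta)$ for every $T$.*

*(b) Let the weights be equal and let $d\ge CN^2\log(N+S)$. For every learner with budget $N$ and $S$ further bits, there is a deterministic environment with prediction feedback and such losses for which*

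$$\mathbb EQ(T)\ge c\,r(N,\beta)\quad\text{for some }T\le CN^{4/3}.$$

*For $\beta=\infty$, all of its losses have the form (1).*

The learner in (a) meets the hypothesis of (b) once $d$ exceeds a sufficiently large multiple of $N^2\log N$. The proof also gives the lower bound $c/N$ for oblivious environments. In these dimensions, feedback therefore increases the optimal excess risk by a factor of order $\min\{\sqrt\beta,N^{1/3}\}$.

The rate has a simple explanation. In our construction, a model with excess risk $\epsilon$ discloses about $1/\epsilon$ stored examples. The environment then moves the optimum to a place where those examples carry no information. It can do this about $\min\{\sqrt\beta,\epsilon^{-1/2}\}$ times before the total weight doubles, and each move uses up new examples.

**Corollary 1 (Exposed Reservoir).** *Under the hypotheses of Theorem 1(b), if the environment is also told which examples are stored, then it can force $\mathbb EQ(T)\ge c$. This holds even for $\beta=1$.*

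## 3 Learning with a Hidden Reservoir

Place example $t$ on the interval $(Z_{t-1},Z_t]$, where $Z_0=0$, and write $f_{[s]}=f_t$ for $s$ in that interval. A uniform position on this line is then a weighted sample. Both algorithms attach private random positions to future checkpoints. An example is stored when it covers such a position, and it has no influence on the model until that checkpoint is reached.

### 3.1 Non-smooth Losses and Kernels

**Algorithm 1** Single-use batches

*Require:* $h=\lfloor(N/2)^{1/3}\rfloor$, $m=h^2$, and checkpoints $z_k=\lambda_1(1+1/h)^k$ for $k\ge0$. For $j=2,\dots,m$, the positions $U_{k,j}$ are independent and uniform on $((j-1)z_k/m,\;jz_k/m]$.

At step $t$:

1. Find $k$ with $z_k\le Z_t<z_{k+1}$.
2. Keep exactly the examples that cover positions $U_{l,j}\le Z_t$ with $l\ge k$.
3. Output the minimiser $w_t$ of $\frac1{m-1}\sum_{j=2}^mf_{[U_{k,j}]}+\Omega$.

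The first stratum is omitted so that distant checkpoints need no storage.

**Proposition 2 (Non-smooth Bound).** *For $N\ge16$, Algorithm 1 never stores more than $N$ examples. Under model feedback with convex 1-Lipschitz losses, $\mathbb E\mathcal E_t\le22/h^2$ for every $t$.*

For the loss (1), step 3 is an ordinary structured SVM on stored examples. The proof is valid in any Hilbert space, so the result also holds with kernels.

### 3.2 Smooth Losses

With smooth losses, an old gradient estimate remains useful after the model has moved a little. New samples are needed mainly to estimate the change.

**Algorithm 2** Single-use gradient corrections

*Require:* $\gamma=2/N$, $\eta=\gamma\sqrt\beta$, $\alpha=1/(4\beta)$, and checkpoints $z_j=\lambda_1(1-\gamma)^{-j}$. For $j\ge1$, take independent positions $U_j$ uniform on $(0,z_{j-1}]$ and $U'_j$ uniform on $(z_{j-1},z_j]$.

1. On the first example, set $w^0=\operatorname{argmin}(f_1+\Omega)$ and $g^0=-w^0$.
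2. Keep the examples that cover $U_j$ and $U'_j$ until the total weight reaches $z_j$. Then, with $f=f_{[U_j]}$ and $f'=f_{[U'_j]}$, set
$$w^j=w^{j-1}-\alpha(g^{j-1}+w^{j-1}),$$
$$g^j=(1-\eta)\big(g^{j-1}+\nabla f(w^j)-\nabla f(w^{j-1})\big)+(\eta-\gamma)\nabla f(w^j)+\gamma\nabla f'(w^j).$$
3. At step $t$, output $w_t=w^j$ for the last $j$ with $z_j\le Z_t$.

**Proposition 3 (Smooth Bound).** *Let $\beta\ge1$ and $N\ge32\beta^{3/2}$. Algorithm 2 has budget $N$. Under model feedback with convex, 1-Lipschitz, $\beta$-smooth losses, $\mathbb E\mathcal E_t=O(\sqrt\beta/N)$ for every $t$. Its two vectors may be stored in $O(d\log(dN))$ bits.*

These propositions prove Theorem 1(a). If $N\ge32\beta^{3/2}$, then $r(N,\beta)=\sqrt\beta/N$ and we use Algorithm 2. Otherwise $r(N,\beta)\ge32^{-1/3}N^{-2/3}$ and we use Algorithm 1.

## 4 Conclusion

We have determined, up to constants, how accurately a reservoir can minimise a regularised weighted convex risk in high dimension when the learner influences its own data. Feedback changes the exponent for structured SVMs from $1$ to $2/3$. For smooth losses it costs the square root of the condition number, until the non-smooth rate is reached. The optimal rates are attained by holding samples back and using each once.

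These are worst-case results. The lower bound uses adversarial inputs and labels and an exponentially large output space, and we make no claim about its size on natural video. The optimal rates under feedback in smaller dimensions, and for the two-label hinge loss alone, remain open.

## References

1. Yao, R., Shi, Q., Shen, C., Zhang, Y., van den Hengel, A.: Robust tracking with weighted online structured learning. In: Proc. ECCV. (2012)
2. Hare, S., Saffari, A., Torr, P.: Struck: Structured output tracking with kernels. In: Proc. ICCV. (2011)
3. Tsochantaridis, I., Joachims, T., Hofmann, T., Altun, Y.: Large margin methods for structured and interdependent output variables. JMLR **6** (2005)
4. Efraimidis, P.S., Spirakis, P.G.: Weighted random sampling with a reservoir. Inf. Process. Lett. **97** (2006)
5. Bousquet, O., Elisseeff, A.: Stability and generalization. JMLR **2** (2002)
6. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Stochastic convex optimization. In: Proc. COLT. (2009)
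7. Feldman, V.: Generalization of ERM in stochastic convex optimization: The dimension strikes back. In: Proc. NeurIPS. (2016)
8. Ben-Eliezer, O., Yogev, E.: The adversarial robustness of sampling. In: Proc. PODS. (2020)
9. Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E.: Adversarial laws of large numbers and optimal regret in online classification. In: Proc. STOC. (2021)
10. Braverman, V., Hassidim, A., Matias, Y., Schain, M., Silwal, S., Zhou, S.: Adversarial robustness of streaming algorithms through importance sampling. In: Proc. NeurIPS. (2021)
11. Ben-Eliezer, O., Jayaram, R., Woodruff, D.P., Yogev, E.: A framework for adversarially robust streaming algorithms. In: Proc. PODS. (2020)
12. Hassidim, A., Kaplan, H., Mansour, Y., Matias, Y., Stemmer, U.: Adversarially robust streaming algorithms via differential privacy. In: Proc. NeurIPS. (2020)
13. Woodruff, D.P., Zhou, S.: Tight bounds for adversarially robust streams and sliding windows via difference estimators. In: Proc. FOCS. (2021)
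14. Woodruff, D.P., Zhou, S.: The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432 (2026)
15. Kaplan, H., Mansour, Y., Nissim, K., Stemmer, U.: Separating adaptive streaming from oblivious streaming using the bounded storage model. In: Proc. CRYPTO. (2021)
16. Chakrabarti, A., Ghosh, P., Stoeckl, M.: Adversarially robust coloring for graph streams. In: Proc. ITCS. (2022)
17. Cohen, E., Gribelyuk, E., Manurangsi, P., Stemmer, U.: Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669 (2026)
18. Hardt, M., Ullman, J.: Preventing false discovery in interactive data analysis is hard. In: Proc. FOCS. (2014)
19. Steinke, T., Ullman, J.: Interactive fingerprinting codes and the hardness of preventing false discovery. In: Proc. COLT. (2015)
20. Livni, R.: Making progress based on false discoveries. In: Proc. ITCS. (2024)
21. Attias, I., Dziugaite, G.K., Haghifam, M., Livni, R., Roy, D.M.: Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In: Proc. ICML. (2024)
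22. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Proc. NeurIPS. (2016)
23. Nguyen, L.M., Liu, J., Scheinberg, K., Takáč, M.: SARAH: A novel method for machine learning problems using stochastic recursive gradient. In: Proc. ICML. (2017)
24. Cutkosky, A., Orabona, F.: Momentum-based variance reduction in non-convex SGD. In: Proc. NeurIPS. (2019)

# Supplementary Material

## A Preliminaries

If $F$ is convex and 1-Lipschitz, the minimiser $w^*$ of $J=F+\Omega$ lies in the unit ball, and

$$J(w)-J(w^*)\ge\tfrac12\|w-w^*\|^2.\tag{2}$$

When locating minimisers, we may therefore replace a loss by any convex 1-Lipschitz function that agrees with it on that ball.

**Lemma 1 (Stability, after [5, 6]).** *Let $h_1,\dots,h_m$ be independent random convex 1-Lipschitz functions, each taking finitely many values, and let $P=\frac1m\sum_j\mathbb Eh_j$. The minimiser $\hat w$ of $\frac1m\sum_jh_j+\Omega$ satisfies $\mathbb E(P+\Omega)(\hat w)\le\min(P+\Omega)+2/m$.*

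*Proof.* Replacing $h_j$ by an independent copy $h'_j$ changes the objective by a $(2/m)$-Lipschitz function. Applying (2) to both objectives shows that the minimiser moves by at most $2/m$. Exchanging $h_j$ and $h'_j$ then gives $\mathbb Eh'_j(\hat w)\le\mathbb Eh_j(\hat w)+2/m$. Average over $j$, add $\mathbb E\Omega(\hat w)$, and note that the expected sample minimum is at most $\min(P+\Omega)$. ∎

The lower bounds use two kinds of examples of the form (1).

**Linear examples** For $\|g\|\le1$, the two-label loss $[1+\langle g,w\rangle]_+$ is affine on the unit ball, with gradient $g$.

**Tests** A test of nonzero vectors $\psi_1,\dots,\psi_n$ is an input whose labels are the sets $B\subseteq[n]$, with features $\Psi(B)=\frac1n\sum_{i\in B}\psi_i/\|\psi_i\|$. Its predicted label contains every $i$ with $\langle w,\psi_i\rangle>0$ and no $i$ with $\langle w,\psi_i\rangle<0$. With true label $\emptyset$ and normalised Hamming cost, its loss is

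$$\frac1n\sum_i\big[1+\langle w,\psi_i\rangle/\|\psi_i\|\big]_+.$$

This too is affine on the unit ball, with gradient of norm at most 1.

## B Proof of Proposition 1

Let $n=4N$ and let $I$ be the reservoir after step $n$. Any of the first $n$ examples that is stored later belongs to $I$. Each construction ends with a block of identical linear examples that makes up half of the stream. If $\phi$ is that block's share of the final reservoir, then $\mathbb E\phi=1/2$.

*(a)* Use coordinates $z_1,\dots,z_n$, and a coordinate $u_A$ for each $N$-subset $A\subseteq[n]$. The first $n$ losses are

$$f_i=\Big[1-\tfrac12z_i+\tfrac12\max\big\{0,\max_{A\not\ni i}u_A\big\}\Big]_+ .$$

They have the form (1), and the outer truncation is inactive on the unit ball. The model $w_n$ has $z_i=1/(2N)$ for $i\in I$ and $z_i=0$ otherwise. A test of the linear forms $z_i-\frac1{2N}\sum_jz_j$ thus returns $I$. The environment then sends $n+1$ copies of $[1-u_I/4]_+$.

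All objectives separate into a function of $z$ and a function of $u$. The $u$-part of the total loss vanishes at $u=0$ and is at least

$$\tfrac{3n}8[u_I]_+-\tfrac{n+1}4u_I\ge0.$$

The true minimiser therefore has $u=0$. No $f_i$ with $i\in I$ involves $u_I$, so the learner outputs $u_I=\phi/4$. By (2), the expected excess is at least $\mathbb E\phi^2/32\ge1/128$.

*(b)* Use coordinates $v,z_1,\dots,z_n$ and the losses $f_i=[\Delta+(v-z_i)/2]_+$, where $\Delta=1/(32\sqrt N)$. The model $w_n$ is nonzero because $\Delta>0$. By stationarity and symmetry, it has $z_i>0$ exactly for $i\in I$. The environment reads off $I$ and sends $n$ copies of

$$\Big[1-\frac v4-\frac1{4\sqrt N}\sum_{i\in I}z_i\Big]_+ .$$

At the final model, stationarity gives multipliers $s_i\in[0,1]$, zero for examples no longer stored, such that

$$v=\frac\phi4-\frac1{2N}\sum_is_i,\qquad z_i=\frac{\phi}{4\sqrt N}+\frac{s_i}{2N}\ \ (i\in I),\qquad z_i=0\ \ (i\notin I).$$

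If some $s_i>0$, then $v\ge z_i-2\Delta$. Otherwise $v=\phi/4$. In both cases $v\ge\phi/(4\sqrt N)-2\Delta$, so $\mathbb Ev\ge1/(16\sqrt N)$.

When $v>0$, resetting it to zero lowers $J_{2n}$ by at least $\frac1{2n}\big(\frac{3n}8-\frac n4\big)v=v/16$. Hence $\mathcal E_{2n}\ge v/16$ in all cases. ∎

## C Proofs of the Upper Bounds

We condition on any randomness of the environment. Both proofs use the following observation.

**Independence** Let $t$ be the first step with $Z_t\ge z_k$. The models $w_0,\dots,w_{t-1}$ use only positions attached to checkpoints before $k$. By induction, those positions determine $f_1,\dots,f_t$, and hence $f_{[s]}$ for all $s\le z_k$. The positions of checkpoint $k$ are independent of them.

### C.1 Proof of Proposition 2

Let $z_k\le Z_t<z_{k+1}$. Checkpoint $k$ holds fewer than $m$ examples. For $l>k$, the condition $U_{l,j}\le Z_t$ requires $1\le j-1<mZ_t/z_l$. The total is therefore at most

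$$m+m\sum_{i\ge0}(1+1/h)^{-i}=h^3+2h^2\le2h^3\le N.$$

Let $P$ be the average of $f_{[s]}$ over $(z_k/m,z_k]$. Let $w^\circ$ minimise $P+\Omega$, and put $X=(P+\Omega)(w_t)-(P+\Omega)(w^\circ)$. Independence and Lemma 1 give $\mathbb EX\le2/(m-1)$.

The rest of $(0,Z_t]$ has relative length $\kappa\le1/h+1/m\le2/h$. Thus $J_t-(P+\Omega)$ is $2\kappa$-Lipschitz, whatever the environment has done since the checkpoint. By (2), for every $w$,

$$J_t(w_t)-J_t(w)\le X-\tfrac12\|w-w^\circ\|^2+2\kappa\|w-w^\circ\|+2\kappa\|w_t-w^\circ\|\le2X+4\kappa^2 .$$

Here we used $2\kappa x\le x^2/2+2\kappa^2$ twice. It follows that $\mathbb E\mathcal E_t\le4/(h^2-1)+16/h^2\le22/h^2$. ∎

### C.2 Proof of Proposition 3

Let $z_j\le Z_t<z_{j+1}$. Checkpoint $j+1$ holds at most two examples. Checkpoint $l\ge j+2$ holds one with probability $Z_t/z_{l-1}\le(1-\gamma)^{l-j-2}$. The expected total is at most $2+1/\gamma\le N$.

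Let $F_j$ and $F'_j$ be the averages of $f_{[s]}$ over $(0,z_j]$ and $(z_{j-1},z_j]$, so that $F_j=(1-\gamma)F_{j-1}+\gamma F'_j$. Define

$$\varepsilon_j=g^j-\nabla F_j(w^j),\qquad r_j=g^j+w^j,\qquad\Phi_j=\|\varepsilon_j\|^2+\|r_j\|^2 .$$

Then $\Phi_0=0$. Write $\mathbb E_j$ for expectation over $U_j,U'_j$ given the earlier positions, and put

$$\delta=\nabla f(w^j)-\nabla f(w^{j-1}),\qquad\bar\delta=\mathbb E_j\delta,\qquad V=\mathbb E_j\|\delta\|^2,\qquad\xi=g^j-\mathbb E_jg^j .$$

By independence, $\bar\delta=\nabla F_{j-1}(w^j)-\nabla F_{j-1}(w^{j-1})$ and $\mathbb E_jg^j=(1-\eta)\varepsilon_{j-1}+\nabla F_j(w^j)$. Since $\eta\ge\gamma$, the last two terms of the update have total norm at most $\eta$. Hence $\mathbb E_j\|\xi\|^2\le2V+2\eta^2$, and

$$\varepsilon_j=(1-\eta)\varepsilon_{j-1}+\xi,\qquad r_j=\big[(1-\alpha)r_{j-1}+\bar\delta\big]+\big[\zeta-\eta\varepsilon_{j-1}\big]+\xi .\tag{3}$$

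Here $\zeta=\nabla F_j(w^j)-\nabla F_{j-1}(w^j)$ is determined by the earlier positions, and $\|\zeta\|\le2\gamma$.

Co-coercivity of the gradient of a convex $\beta$-smooth function gives

$$\|\delta\|^2\le\beta\langle\delta,w^j-w^{j-1}\rangle=-\tfrac14\langle\delta,r_{j-1}\rangle.$$

So $\langle\bar\delta,r_{j-1}\rangle\le-4V$. Since $\|\bar\delta\|^2\le V$ and $\alpha\le1/4$,

$$\|(1-\alpha)r_{j-1}+\bar\delta\|^2\le(1-\alpha)^2\|r_{j-1}\|^2-5V .$$

The hypothesis on $N$ says that $16\beta\eta\le1$. Therefore

$$\frac1\alpha\|\zeta-\eta\varepsilon_{j-1}\|^2\le32\beta\gamma^2+8\beta\eta^2\|\varepsilon_{j-1}\|^2\le32\eta^2+\frac\eta2\|\varepsilon_{j-1}\|^2 .$$

Apply $\|x+y\|^2\le\|x\|^2/(1-\alpha)+\|y\|^2/\alpha$ to the two brackets in (3). The two occurrences of the mean-zero term $\xi$ contribute at most $4V+4\eta^2$, and $4V$ is absorbed by $-5V$. As $\alpha\ge\eta/2$, we obtain

$$\mathbb E_j\Phi_j\le(1-\eta/2)\Phi_{j-1}+36\eta^2 .\tag{4}$$

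Thus $\mathbb E\Phi_j\le72\eta$ for all $j$.

For $z_j\le Z_t<z_{j+1}$, the gradient $\nabla J_t(w^j)$ is within $2\gamma$ of $r_j-\varepsilon_j$. Strong convexity gives

$$\mathcal E_t\le\tfrac12\|\nabla J_t(w^j)\|^2\le2\Phi_j+4\gamma^2,$$

so $\mathbb E\mathcal E_t=O(\eta)=O(\sqrt\beta/N)$.

Finally, $\|g^j\|\le(1-\eta)\|g^{j-1}\|+2$, and $w^j$ is a convex combination of $w^{j-1}$ and $-g^{j-1}$. Both vectors therefore have norm $O(N)$. Round them to Euclidean accuracy $N^{-3}$ at each checkpoint, which takes $O(d\log(dN))$ bits. This moves $(\varepsilon_j,r_j)$ by $O(\beta N^{-3})=O(N^{-2})$. By Young's inequality, (4) then holds with contraction factor $1-\eta/4$ and additive term $O(\eta^2+N^{-4}/\eta)=O(\eta^2)$. The conclusion is unchanged. ∎

## D Proof of Theorem 1(b) and Corollary 1

We construct a random environment and fix its randomness at the end. Let $K=\lfloor\min\{\sqrt\beta,N^{1/3}\}\rfloor$ and set

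$$H=8N,\qquad b=2^{14}H,\qquad n=Kb,\qquad\rho=\frac1{64K},\qquad\sigma^2=\frac Kb,\qquad R=128(n+S).$$

Then $\sigma\le\rho/2$, $1/n\le\sigma^2$ and $KH\le n/2$. The stream consists of $n$ initial examples followed by $K$ rounds of $b$ steps, so $T=2n=O(N^{4/3})$.

We use the standard bound $\Pr(|\langle x,e\rangle|>s\|x\|)\le2e^{-Ds^2/2}$ for a uniform unit vector $e\in\mathbb R^D$.

### D.1 The Initial Examples

The incorrect labels are the triples $y=(\nu,k,A)$ with $\nu\in[R]$, $k\in[K]$ and $A\subseteq[n]$. There are $M=RK2^n$ of them. Give each an *address* $a_y$ of norm $\rho$, with $\langle a_y,a_{y'}\rangle\le\rho^2/2$ for $y\ne y'$. Such vectors exist in dimension $O(\log M)$.

Independently for each $y=(\nu,k,A)$, draw a uniformly random orthonormal system $e^y_0,\dots,e^y_n$ in $\mathbb R^D$. Here $D=\lceil C_0N^2\log(N+S)\rceil$ for a large universal $C_0$. Put

$$X_{i,y}=\begin{cases}\frac12(\sigma e_0^y+e_i^y),&i\notin A,\\0,&i\in A,\end{cases}\qquad m_y=\frac1n\sum_{i=1}^nX_{i,y}.$$

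Thus the examples in $A$ carry no information about the system of $y$. Direct calculation gives

$$\|m_y\|\le\sigma,\qquad\langle X_{i,y},m_y\rangle\le\frac{\sigma^2}2\le\frac{\rho^2}8,\qquad\langle m_y,e^y_0\rangle\ge\frac\sigma4\ \text{ if }|A|\le\frac n2 .\tag{5}$$

By a union bound, the event

$$|\langle X_{i,y'},m_y\rangle|\le\rho^2/8\quad\text{for all }i\text{ and all }y\ne y'\tag{6}$$

fails with probability at most $2nM^2e^{-D\rho^2/32}$. This is at most $1/32$, because $K^2n=O(N^2)$.

Write $w=(u,v)$, with $u$ in the address space and $v\in\mathbb R^D$. The dimension is $O(N^2\log(N+S))$, and any further coordinates are left unused. Define

$$\varphi_i(u,v)=\max\Big\{0,\ \max_y\big(1+\langle a_y,u\rangle-\langle X_{i,y},v\rangle\big)\Big\}.$$

This is a 1-Lipschitz loss of the form (1), with 0–1 label cost.

If $\beta=\infty$, let $p=1$ and $f_i=\varphi_i$. Otherwise let $p=2^{-15}$ and $\mu=\rho^2/8$, and use the scaled Moreau envelope

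$$f_i(w)=p\min_{w'}\Big\{\varphi_i(w')+\frac{\|w-w'\|^2}{2\mu}\Big\}.$$

It is convex and 1-Lipschitz, with smoothness constant $p/\mu=K^2\le\beta$. In this case we also give linear examples and tests their affine losses on all of $\mathbb R^d$.

**Lemma 2 (Location of the Optimum).** *Assume (6). Let $n<t\le2n$, and suppose that examples $n+1,\dots,t$ are affine on the unit ball, with gradients summing to $-(pn+t)(a_y,0)$. Then $J_t$ is minimised at $w^*=(a_y,\theta m_y)$, where $\theta=pn/t\in[p/2,p]$.*

*Proof.* By (5) and (6), at $w^*$ the piece $y$ of $\varphi_i$ exceeds every other piece, including the zero piece, by at least $\rho^2/2-\rho^2/8-\rho^2/8=2\mu$. Its slope $s_i=(a_y,-X_{i,y})$ is therefore the gradient of $\varphi_i$ at $w^*$.

All slopes have norm at most 1, so the same piece is still maximal at $w^*-\mu s_i$. That point is then the minimiser in the Moreau envelope, and the envelope also has gradient $s_i$ at $w^*$. In both cases $\nabla f_i(w^*)=ps_i$. Since $\|w^*\|<1$,

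$$\nabla J_t(w^*)=\frac{pn}t(a_y,-m_y)-\frac{pn+t}t(a_y,0)+w^*=0.\qquad∎$$

### D.2 The Rounds

The environment draws $\nu$ uniformly from $[R]$ and sets $A_1=\emptyset$. Round $k$ occupies the $b$ steps after $t_k=n+(k-1)b$ and uses the label $y_k=(\nu,k,A_k)$. The environment draws an independent time $\tau_k$ uniformly from $\{t_k+b/2,\dots,t_k+b-1\}$. Let $G$ be the running sum of the gradients of the examples sent after step $n$.

- At step $\tau_k+1$, it sends the test of the vectors
$$\psi_i=\Big(0,\ e_i^{y_k}-\frac{e_0^{y_k}}{4H\sigma}\Big),\qquad i\in[n],$$
and observes the predicted set $B_k$. It sets $A_{k+1}=A_k\cup B_k$ if $|B_k|\le H$, and $A_{k+1}=A_k$ otherwise.
- At every other step $t$ of the round, it sends a linear example that moves $G$ straight towards the target $-(pn+t)(a_{y_k},0)$. The move has length 1, or reaches the target if that is closer.

Only predicted labels are consulted, and $|A_k|\le KH\le n/2$ throughout.

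We check that $G$ equals its target at step $\tau_k$. Targets have norm at most $3n\rho$, and within a round they move by $\rho$ per step. Suppose inductively that $\|G\|\le3n\rho+1$ at the start of the round. Since $6n\rho<b/10$, the sum reaches its target within $b/2$ steps and follows it until the test. The test displaces it by at most 1. Later moves towards targets preserve $\|G\|\le3n\rho+1$, which completes the induction.

Let $v_k$ be the $v$-part of $w_{\tau_k}$ divided by $pn/\tau_k$. Call round $k$ *successful* if $\|v_k-m_{y_k}\|\le\sigma/8$. On the event (6), Lemma 2 and (2) show that an unsuccessful round has

$$\mathcal E_{\tau_k}\ge\epsilon_0:=p^2\sigma^2/512 .\tag{7}$$

### D.3 Each Success Discloses Many Examples

Let $I$ be the set of examples stored after step $n$. By Markov's inequality, $|I|\le H$ except with probability $1/8$. Let $v_k^\perp$ be the component of $v_k$ orthogonal to $\operatorname{span}\{X_{i,y_k}:i\in I\}$. Call the run *regular* if

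$$|\langle v_k^\perp,e_j^{y_k}\rangle|\le\frac{\|v_k\|}{128H}\qquad\text{for all }k\in[K]\text{ and }0\le j\le n .\tag{8}$$

**Lemma 3 (Side Information).** *The probability that $|I|\le H$ and the run is not regular is at most $5/32$.*

*Proof.* Fix the learner's random tape and the times $\tau_k$. Fix also a set $I_0\subseteq[n]$ with $|I_0|\le H$, and a string $s_0$ of $S$ bits. For each $\nu\in[R]$, consider the simulated run with index $\nu$ in which the learner starts after step $n$ holding the examples of $I_0$ and the string $s_0$. If its behaviour on that memory is undefined, define it arbitrarily. We do not condition on this being its actual memory.

Condition on all vectors $X_{i,y}$ with $i\in I_0$. These determine the starting memory. The orthonormal systems of different labels remain independent. The law of the system of $y$ is invariant under the orthogonal maps that fix every $X_{i,y}$ with $i\in I_0$.

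In the simulated run, $y_k$ and $v_k$ are determined by the starting memory and the systems of $y_1,\dots,y_{k-1}$. Given these, the system of $y_k$ still has the invariant law just described. The component of $e_j^{y_k}$ orthogonal to the known span has norm at most 1, and it is rotation invariant in a space of dimension at least $D-H$. So (8), with $I_0$ in place of $I$, fails with conditional probability at most

$$2K(n+1)\exp\Big(-\frac{D-H}{2(128H)^2}\Big)\le\frac1{16}.$$

Given the starting memory, the run with index $\nu$ involves only systems whose label begins with $\nu$. The $R$ failure events are therefore conditionally independent. By Hoeffding's inequality, more than $R/8$ of them occur with probability at most $e^{-R/128}=e^{-(n+S)}$. The same bound holds unconditionally.

There are at most $2^{n+S}$ pairs $(I_0,s_0)$. Except with probability $(2/e)^{n+S}\le1/32$, every pair has at most $R/8$ failing indices. This includes the learner's actual pair when $|I|\le H$. The actual $\nu$ is uniform and independent of the systems, the tape and the times. The total probability is thus at most $1/32+1/8$. ∎

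**Lemma 4 (Disclosure).** *Suppose that $|I|\le H$ and the run is regular. In every successful round,*

$$B_k\subseteq I\setminus A_k\qquad\text{and}\qquad|B_k|\ge\frac1{1024\sigma^2}.$$

*Proof.* Drop the superscript $y_k$. Put $P=I\setminus A_k$ and $c_j=\langle v_k,e_j\rangle$. Success and (5) give $\|v_k\|\le2\sigma$ and $c_0\ge\sigma/8$. Write

$$v_k=\sum_{i\in P}\omega_i(\sigma e_0+e_i)+v_k^\perp,$$

and let $\kappa=\sigma/(64H)$. By (8),

$$\Big|c_0-\sigma\sum_{i\in P}\omega_i\Big|\le\kappa,\qquad|c_i-\omega_i|\le\kappa\ \ (i\in P),\qquad|c_i|\le\kappa\ \ (i\in[n]\setminus P).$$

The test compares each $c_i$ with the threshold $c_0/(4H\sigma)\ge1/(32H)>\kappa$. Hence $B_k\subseteq P$. Moreover,

$$\sum_{i\in P}c_i\ge\frac{c_0}\sigma-\frac\kappa\sigma-H\kappa\ge\frac{c_0}\sigma-\frac1{32}\ge\frac{3c_0}{4\sigma}.$$

The at most $H$ indices of $P\setminus B_k$ do not exceed the threshold, so together they contribute at most $c_0/(4\sigma)$. By the Cauchy–Schwarz inequality,

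$$\frac1{16}\le\frac{c_0}{2\sigma}\le\sum_{i\in B_k}c_i\le\sqrt{|B_k|}\,\|v_k\|\le2\sigma\sqrt{|B_k|}.\qquad∎$$

### D.4 Completing the Proof

Let $\mathcal G$ be the event that (6) holds, $|I|\le H$, and the run is regular. Its complement has probability at most $1/32+1/8+5/32=5/16$.

On $\mathcal G$, the set $B_k$ of each successful round has at most $H$ elements, so it is added to $A_k$. By Lemma 4, these sets are disjoint subsets of $I$. The number of successful rounds is therefore at most

$$1024\sigma^2H=K/16.$$

Call round $k$ *early* if $\tau_k$ takes one of the first $b/4$ of its $b/2$ possible values. The expected number of early rounds is $K/2$. By (7), the expected number of early rounds with $\mathcal E_{\tau_k}\ge\epsilon_0$ is at least

$$\frac K2-\frac{5K}{16}-\frac K{16}=\frac K8 .$$

Given $\tau_k\ge t$, the history through step $t$ is independent of the value of $\tau_k$. For each early value $t$, it follows that

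$$\Pr(\tau_k=t,\ \mathcal E_t\ge\epsilon_0)\le\frac4b\Pr(\mathcal E_t\ge\epsilon_0).$$

Summing over all rounds and their early values gives $\sum_{t\le2n}\Pr(\mathcal E_t\ge\epsilon_0)\ge Kb/32=n/32$. Consequently

$$\mathbb EQ(2n)\ge\frac{\epsilon_0}{64}=\frac{p^2}{2^{32}}\cdot\frac KN\ge c\,r(N,\beta).$$

Some fixed choice of the orthonormal systems, of $\nu$ and of the times $\tau_k$ attains at least this expectation over the learner's tape. That choice is a deterministic environment, and Theorem 1(b) follows. ∎

The argument works for every integer $K$ with $1\le K\le\min\{\sqrt\beta,N^{1/3}\}$ and gives a lower bound of order $K/N$. With $K=1$ the prediction is never used. This proves the oblivious lower bound $c/N$ quoted in Section 2.3.

**Proof of Corollary 1** Use the same construction with $K=1$ and $\sigma=\rho/2=1/128$. Let the environment set $A_1=I$ if $|I|\le H$, and $A_1=\emptyset$ otherwise. In the simulations of Lemma 3, use $A_1=I_0$.

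Lemmas 2–4 require of $\sigma$ only that $\sigma\le\rho/2$ and $1/n\le\sigma^2$, and both still hold. Since $I\setminus A_1=\emptyset$ on $\mathcal G$, Lemma 4 shows that the round cannot be successful on that event. The averaging argument above again gives $\mathbb EQ(2n)\ge\epsilon_0/64$, and $\epsilon_0$ is now a universal constant. ∎
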